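\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Bx}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\Pref}{P_{\mathrm{ref}}}
\allowdisplaybreaks

\title{Localized Barrier Ascent: a near-linear time algorithm for Nonparametric Contextual Bandits and Dynamic Treatment Regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We introduce Localized Barrier Ascent (LBA), an algorithm for stochastic contextual bandits that calls no optimization oracle and assumes no model for the contexts or the rewards. Against c\`adl\`ag policies of bounded sectional variation norm, in any fixed dimension $d$, LBA has the optimal regret $\widetilde O(\sqrt T)$ with high probability, and it takes polylogarithmic amortized time per round. The earlier guarantee for this class is a regret of order $T^{2/3}$, obtained by solving linear programs in about $T^d$ variables. Our bounds also hold when each round consists of a fixed number of decision stages with arbitrary dynamics, although the value is then not concave in the policy.

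LBA plays policies from outside the class, and we show that this is necessary. Under the randomized Exponential Time Hypothesis, neither the optimization oracle of the class, nor any algorithm that stays in the class and has regret $T^{1-\Omega(1)}$, can run in time $T^{o(d)}$.
\end{abstract}

\section{Introduction}

A contextual bandit (CB) learner is shown a context, picks one of $K$ actions, and sees the reward of that action alone. In the agnostic version of the problem, nothing is assumed about how rewards depend on contexts, and the learner is judged by its regret against a class of policies. Such a guarantee is informative when the class is rich, and usable when the algorithm is fast.

\citet{bcv} set out to obtain both properties. They proved that Generalized Policy Elimination (GPE) has regret $\widetilde O(\sqrt T)$ against classes with integrable supremum norm entropy, using polynomially many oracle calls. They also exhibited classes for which policy optimization is a linear program. Their richest example is the class $\F_M$ of c\`adl\`ag policies on $[0,1]^d$ with sectional variation norm at most $M$. This is the function class behind the Highly Adaptive Lasso. For $M$ large enough, it contains any given smooth policy, decision tree, or finite mixture of these.

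Two obstacles remain for this example. The first is statistical. The policies that choose the first of two actions with probability $\frac12+\frac12\Ind\{w\ge z\}$ lie at mutual supremum distance $1/2$. So $\F_M$ has infinite supremum norm entropy, and the theorem on GPE does not apply. What is left is the $T^{2/3}$ bound for $\varepsilon$-greedy. The second obstacle is computational: after $t$ rounds, the linear program has about $Kt^d$ variables. In addition, the applications that motivate the problem, such as mobile health and clinical trials, often involve several successive decisions for each patient. A policy is then called a \textit{dynamic treatment regime}, and its value is not even concave.

This article removes both obstacles, for any fixed number of stages (Table~\ref{tab}). Up to logarithmic factors, optimal regret against $\F_M$ takes no more time than reading the data.

\begin{table}[h]
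\centering
\begin{tabular}{llll}
\hline
Algorithm & Stages & Regret & Total time\\
\hline
$\varepsilon$-greedy \citep{bcv} & $1$ & $\widetilde O(T^{2/3})$ & $T^{O(d)}$\\
Any algorithm playing in $\F_1$ (Theorem~\ref{thm:hard}) & $1$ & $T^{1-\Omega(1)}$ & not $T^{o(d)}$\\
LBA (Theorem~\ref{thm:hal}) & any fixed $H$ & $\widetilde O(\sqrt T)$ & $\widetilde O(T)$\\
\hline
\end{tabular}
\caption{Competing against policies of bounded sectional variation norm. The second row assumes the randomized Exponential Time Hypothesis. In the third row, $\widetilde O$ hides $(\log T)^{O(dH)}$.}
\label{tab}
\end{table}

\subsection{Previous work}

\paragraph{Oracle efficient algorithms.} \citet{dudik} and \citet{agarwal} obtained optimal regret against finite classes from a cost-sensitive classification oracle. Their designs keep the importance sampling ratio of every good policy small, and \citet{agarwal} find them with a logarithmic potential. We use both ideas. Recent work extends oracle efficiency to adversarial rewards \citep{banihashem} and to first-order bounds \citep{marinov}. In this line of work the cost of the oracle is not counted. For $\F_M$, Theorem~\ref{thm:hard} shows that this cost is prohibitive.

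\paragraph{Oracle-free algorithms.} Exp4 \citep{auer} enumerates the class. The chaining algorithms of \citet{cesa} handle Lipschitz policies, with bandit regret polynomially larger than $\sqrt T$. \citet{fk} obtain a $\sqrt T$ bound in polynomial time, against the hinge loss of a finite-dimensional convex class. Polylogarithmic time per round was achieved by \citet{herbster} and \citet{pasteris}, even for adversarial data. Their bounds scale with the number of edges of a graph across which the comparator changes action. A policy in $\F_M$ is instead a \textit{signed} combination of orthants, whose terms may cancel, and those bounds do not cover it.

\paragraph{Regression-based algorithms.} Fast and optimal algorithms are available when the mean reward belongs to a known class \citep{perchet,squarecb,falcon}. We make no such assumption.

\paragraph{Several stages.} Uniform exploration followed by importance sampling learns any class of small complexity \citep{kearns}, but leaves a nonconcave optimization problem. \citet{zhao} replace the objective by a hinge surrogate. \citet{laha} show that this surrogate and many other concave ones are inconsistent, and they propose nonconcave ones. We parametrize the probabilities of whole action sequences, as in the sequence form of extensive games \citep{stengel}. The resulting surrogate is not of the type that they rule out.

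\subsection{Our contributions}

\paragraph{Primary contribution.} We give an algorithm that competes with every policy having an approximate expansion, with small coefficients, in a sparse dictionary (Theorem~\ref{thm:regret}). Its running time is polylogarithmic in the size of the dictionary. For $\F_M$ with $H$ stages, the regret is $O(\sqrt{M^HT}\log^{dH+4}T)$ and the total time is $O(T\log^{3dH+4}T)$, for every distribution of the data (Theorem~\ref{thm:hal}).

\paragraph{Comparison to previous work.} We know of no published $\widetilde O(\sqrt T)$ bound for $\F_M$, even with one stage and unlimited computation. With two or more stages, we know of no earlier polynomial time algorithm with agnostic $\widetilde O(\sqrt T)$ regret against a nonparametric class of this kind.

\paragraph{Secondary contributions.} We prove that algorithms which play inside the class, including GPE and $\varepsilon$-greedy with direct policy optimization, cannot match this running time under a standard hypothesis (Theorem~\ref{thm:hard}). We also treat additive and H\"older policies. For one-stage H\"older classes with entropy exponent $p\in(1,2)$, our regret $\widetilde O(T^{p/(p+1)})$ is smaller than both bounds of \citet{bcv}, and the time is again $\widetilde O(T)$.

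\subsection{Setting}

We write $[n]\doteq\{1,\dots,n\}$ and $z^+\doteq\max(z,0)$. There are $T$ rounds. Each round produces a trajectory
\[
O=(W_1,A_1,\dots,W_H,A_H,Y),\qquad W_h\in[0,1]^d,\quad A_h\in[K],\quad Y\in[0,1],
\]
where $K\ge2$. The learner chooses $A_h$ after seeing the history $S_h\doteq(W_1,A_1,\dots,W_h)$. The law of $W_h$ given $(S_{h-1},A_{h-1})$ and the law of the reward $Y$ given $(S_H,A_H)$ are unknown and arbitrary. They are the same in every round and do not depend on earlier rounds. The CB problem is the case $H=1$.

A policy $\pi$ maps each history $s$ to a distribution $\pi(\cdot|s)$ on $[K]$. Its \textit{path probabilities} are
\[
q^\pi(s_h,a_h)\doteq\prod_{i\le h}\pi(a_i|s_i),\qquad q^\pi(o)\doteq q^\pi(s_H,a_H).
\]
Let $\Pref$ be the law of $O$ under the uniform policy, and put $\kappa\doteq K^H$ and $\nu\doteq\kappa\Pref$. We write $\nu(v)$ for $\int v\,d\nu$. Under $\pi$, the trajectory has density $q^\pi$ with respect to $\nu$. Hence $\nu(q^\pi)=1$, and the value of $\pi$ is $\V(\pi)\doteq\nu(yq^\pi)$. With $Y_t$ the reward of round $t$, the regret against $\pi$ is
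\[
\Reg_T(\pi)\doteq\sum_{t=1}^T(\V(\pi)-Y_t).
\]
A \textit{design} is a mixture of policies. We identify it with its density $g$, write $\V(g)\doteq\nu(yg)$, and call $I(g,\pi)\doteq\nu(q^\pi/g)$ the importance sampling (IS) ratio.

The sectional variation norm $\|f\|_v$ of a function on $[0,1]^k$ is $|f(0)|$ plus its Hardy--Krause variation anchored at the origin. We only use the following fact \citep[Theorem 3]{ad}. A right-continuous $f$ has finite norm if and only if $f(x)=\zeta([0,x])$ for a finite signed measure $\zeta$, and then $\|f\|_v$ is the total variation of $\zeta$.

For $M\ge1$, $\F_M$ is the class of policies such that, for all $h$ and $a_1,\dots,a_h$, the function $(w_1,\dots,w_h)\mapsto\pi(a_h|s_h)$ is c\`adl\`ag with norm at most $M$. For $H=1$ this is the class of \citet[Section 4.2]{bcv}.

In upper bounds on running time, real arithmetic operations, logarithms and uniform random draws have unit cost.

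\section{Localized Barrier Ascent}

Our starting point is that path probabilities, unlike the policy itself, enter the value linearly. We therefore model them linearly.

\begin{definition}[Sparse dictionary]
An $L$-sparse dictionary of size $D$ maps each history-action pair $(s,a)$ to a vector $\phi(s,a)\in[-1,1]^D$ with at most $L$ nonzero entries. For $\theta\in\R^D$, we put $f_\theta(s,a)\doteq\langle\theta,\phi(s,a)\rangle$.
\end{definition}

The numbers $f_\theta(s,a)$ need not be the path probabilities of any policy, and we do not force them to be. Let $\pi_\theta(a|s)$ be proportional to $f_\theta(s,a)^+$, and uniform if these all vanish. With the convention $f_\theta(s_0,a_0)=1$, define
\begin{equation}\label{eq:u}
u_\theta(o)\doteq f_\theta(s_H,a_H)-\sum_{h=1}^H\Big(\sum_{a\in[K]}f_\theta(s_h,a)^+-f_\theta(s_{h-1},a_{h-1})\Big)^+ .
\end{equation}
The sum charges $\theta$ for any probability mass that it creates along the trajectory. Put $\Lambda\doteq H(K+1)L$.

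\begin{lemma}[Concave minorant]\label{lem:u}
For every trajectory $o$, the following hold.
\begin{enumerate}
\item The map $\theta\mapsto u_\theta(o)$ is concave, vanishes at $0$, depends on at most $\Lambda$ coordinates, and is $\Lambda$-Lipschitz for $\|\cdot\|_\infty$.
\item $u_\theta(o)\le q^{\pi_\theta}(o)$.
\item For every policy $\pi$, $|u_\theta(o)-q^\pi(o)|\le2\sum_{h\in[H]}\sum_{a\in[K]}|f_\theta(s_h,a)-q^\pi(s_h,a)|$.
\end{enumerate}
\end{lemma}

Fix an exploration level $\mu\in(0,1/(2\kappa)]$. The design $g_\theta$ follows the uniform policy for the whole round with probability $\kappa\mu$, and follows $\pi_\theta$ otherwise. Thus $g_\theta=\mu+(1-\kappa\mu)q^{\pi_\theta}$, and by Lemma~\ref{lem:u},
\begin{equation}\label{eq:floor}
g_\theta\ge\mu,\qquad g_\theta\ge(\mu+u_\theta^+)/2 .
\end{equation}
We would like to maximize the concave function
\[
F(\theta)\doteq\nu(\psi(y,u_\theta)),\qquad \psi(y,z)\doteq(1+y)z+B(z),\qquad
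B(z)\doteq\begin{cases}\mu\log(1+z/\mu)&z\ge0,\\ z&z<0.\end{cases}
\]
Indeed, $B'(z)=\mu/(\mu+z^+)$, so the first-order condition at a maximizer bounds the IS ratio of all good policies.

The difficulty is that a near-maximizer need not come close to satisfying this condition. A policy that needs exploring on a small set of contexts contributes little to $F$, yet may have a huge IS ratio. Both the data and the time budget allow $F$ to be maximized only coarsely. For $H\ge2$ there is a further problem. The barrier must itself be estimated by importance sampling, since later contexts are seen only after the actions that were taken, and it can be overfitted.

We therefore solve a short sequence of problems, each on fresh data, and each penalizing more heavily the distance to the previous solution. This is a statistical form of the variational principle of \citet{ekeland}. It is related to recursive regularization \citep{allenzhu} and to iterative localization \citep{feldman}. Here the distance includes an IS ratio, a penalty also used for pessimistic offline learning \citep{wang}.

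Given $T$ and a confidence level $\epsilon\in(0,1)$, put
\begin{gather*}
\ell\doteq\lceil\log_2\max\{64,T,D,\Lambda,1/\mu,1/\epsilon\}\rceil,\qquad Q\doteq2^\ell,\qquad\tau\doteq Q^{-10},\qquad\Bx\doteq[-Q,Q]^D,\\
J\doteq10\ell,\quad c_j\doteq6(J+j),\quad\bar c\doteq12J+1,\quad\sigma\doteq\frac{\mu}{12\bar c},\quad
\lambda_n\doteq\frac{2240\Lambda\ell^2}{\sigma n},\quad\gamma_n\doteq\frac1{\sqrt n}.
\end{gather*}
Suppose that we have $J$ folds of $n$ trajectories each, collected under a design $g$. The $j$-th fold gives the IS estimate $\widehat\nu_j(v)\doteq n^{-1}\sum_{O\in\text{fold }j}v(O)/g(O)$. Given a center $\theta_{j-1}$, define
\begin{align}
\chi_{j,\delta}&\doteq\psi(y,u_{\theta_{j-1}+\delta})-\psi(y,u_{\theta_{j-1}})-c_j\sigma\,\frac{|u_{\theta_{j-1}+\delta}-u_{\theta_{j-1}}|}{g},\label{eq:chi}\\
\widehat G_j(\delta)&\doteq\widehat\nu_j(\chi_{j,\delta})-c_j\lambda_n\|\delta\|_1-c_j\gamma_n\|\delta\|_2.\notag
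\end{align}
The shift from $y$ to $1+y$ in $\psi$ makes \eqref{eq:chi} increasing in $u_{\theta_{j-1}+\delta}$, which keeps $\widehat G_j$ concave.

\begin{algorithm}[H]
\caption{Localized Barrier Ascent}\label{alg}
\begin{algorithmic}
\State \textbf{Inputs:} dictionary $\phi$, horizon $T$, exploration level $\mu$, confidence level $\epsilon$.
\State Let $g$ be the uniform design and $n=\lceil3\ell/\mu\rceil$.
\For{epochs $m\ge1$, stopping as soon as $T$ rounds have been played}
\State Carry out $g$ for $Jn$ rounds. Split them into $J$ consecutive folds. Set $\theta_0=0$.
\For{$j=1,\dots,J$}
\State Policy search: compute the approximate maximizer $\widehat\delta$ of $\widehat G_j$ given by Theorem~\ref{thm:search}.
\State Set $\theta_j=\theta_{j-1}+\widehat\delta$.
\EndFor
\State Replace $g$ by $g_{\theta_J}$ and $n$ by $2n$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Regret analysis}

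We measure how well $\theta$ represents a policy $\pi$ by $\Err(\pi,\theta)\doteq\nu(|u_\theta-q^\pi|)$.

\begin{theorem}[High probability regret bound for LBA]\label{thm:regret}
There is a universal constant $C$ such that, with probability at least $1-\epsilon$, Algorithm~\ref{alg} satisfies
\[
\Reg_T(\pi)\le C\Big\{T\,\Err(\pi,\theta)+\ell\kappa\mu T+\frac{\ell^6\Lambda}{\mu}\big(1+\|\theta\|_1+\|\theta\|_2^2\big)\Big\}
\]
simultaneously for all policies $\pi$ and all $\theta\in\R^D$. It evaluates $\phi$ at most $HKT$ times and performs $O(\kappa^2\Lambda^3\ell^4\,T)$ other operations.
\end{theorem}

The proof is in Appendix~\ref{app:regret}. It has three steps.
\begin{enumerate}
\item A maximal inequality bounds the estimation error of $\widehat G_j(\delta)$ by the distance between $\theta_{j-1}$ and $\theta_{j-1}+\delta$, plus the negligible term $\tau$. The optimization error obeys a bound of the same form.
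\item It follows that each move is at most about half as long as the previous one. So $\theta_J$ satisfies a first-order condition for the \textit{population} objective $F$.
\item This condition bounds the regret of the new design, plus $\mu/6$ times its IS ratio, by $\mu/12$ times the IS ratio of the old design and some small terms. The ratios cancel when we sum over epochs.
\end{enumerate}

\subsection{An efficient algorithm for the policy search step}

\begin{theorem}[Computational cost of policy search]\label{thm:search}
There is a randomized procedure that performs $O(\kappa^2\Lambda^3\ell^4n)$ operations and returns $\widehat\delta\in\Bx$ with the following property. If $\widehat\nu_j(1)\le3\kappa$ then, with probability at least $1-Q^{-3}$,
\[
\widehat G_j(\widehat\delta)\ge\widehat G_j(\delta)-\gamma_n\|\delta\|_2-\tau\qquad\text{for all }\delta\in\Bx.
\]
\end{theorem}

A single IS weight can be as large as $1/\mu$, but the weights average to about $\kappa$. Resampling trajectories in proportion to their weights, as in \citet{zadrozny}, therefore gives sparse stochastic gradients whose size does not depend on $\mu$. We feed them to regularized dual averaging \citep{xiao}. Appendix~\ref{app:search} gives the procedure and the proof.

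\section{A computational lower bound for proper algorithms}

In this section $H=1$, $K=2$ and $M=1$. Call an algorithm \textit{proper} if, in each round, it selects a policy in $\F_1$ before seeing the context, and then follows it. The class is convex and contains the uniform policy. So GPE and $\varepsilon$-greedy with direct policy optimization are proper. The randomized Exponential Time Hypothesis (rETH) states that no bounded-error algorithm solves 3-SAT with $n$ variables in time $2^{o(n)}$.

\begin{theorem}[Hardness of staying in the class]\label{thm:hard}
Assume rETH. Let $a>0$ and let $C$ be any computable function. No proper algorithm runs in time $C(d)T^{o(d)}$ and guarantees, for all $d$, $T$ and distributions, that
\[
\sup_{\pi\in\F_1}\Reg_T(\pi)\le C(d)T^{1-a}\qquad\text{with probability at least }2/3.
\]
Moreover, cost-sensitive classification over $\F_1$ on $t$ points cannot be solved in time $C(d)t^{o(d)}$.
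\end{theorem}

The proof, in Appendix~\ref{app:hard}, is a reduction from the clique problem. It encodes each vertex of the clique in two coordinates, as in the hardness results of \citet{giannopoulos} for geometric discrepancy.

\section{Examples of policy classes}

Throughout this section, $T\ge2$ and $\epsilon\le1/2$. The proofs are in Appendix~\ref{app:examples}.

\subsection{C\`adl\`ag policies with bounded sectional variation norm}

A short pilot phase of uniform play provides a grid for each coordinate. Every orthant of the grid splits into polylogarithmically many dyadic boxes, and these boxes form the dictionary.

\begin{theorem}[Optimal regret in near-linear time]\label{thm:hal}
For all $K,d,H$ there is a constant $C$ for which the following holds. For every $M\ge1$, LBA preceded by a pilot phase can be tuned from $K,d,H,M,T,\epsilon$ alone so that, for every distribution, with probability at least $1-\epsilon$,
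\[
\sup_{\pi\in\F_M}\Reg_T(\pi)\le C\sqrt{M^HT}\,\log^{dH+4}(T/\epsilon).
\]
The total running time is at most $C\,T\log^{3dH+4}(T/\epsilon)$.
\end{theorem}

The class contains the constant policies, so no algorithm has regret $o(\sqrt T)$ in the worst case \citep{auer}. The exponent of $T$ is thus optimal in both bounds.

\subsection{Additive policies}

For additive policies, the dependence on the dimension is polynomial.

\begin{corollary}\label{cor:add}
Let $H=1$, and consider the policies $\pi(a|w)=\sum_{l=1}^df_{a,l}(w_l)$ with $f_{a,l}$ c\`adl\`ag and $\|f_{a,l}\|_v\le M$. Against this class, LBA with a pilot phase has regret at most $R\sqrt T$ with probability at least $1-\epsilon$, and runs in time $RT$. Here $R$ is a polynomial in $K$, $d$, $M$ and $\log(T/\epsilon)$.
\end{corollary}

\subsection{H\"older policies}

\begin{corollary}\label{cor:holder}
Fix $K,d,H,M$ and $\alpha>0$, and put $p\doteq dH/\alpha$. Consider the policies for which all the functions $(w_1,\dots,w_h)\mapsto\pi(a_h|s_h)$ have $\alpha$-H\"older norm at most $M$. Against this class, LBA has regret $\widetilde O\big(T^{\frac12\vee\frac p{p+1}}\big)$ with probability at least $1-\epsilon$, and runs in time $\widetilde O(T)$.
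\end{corollary}

We make no claim of optimality when $p>1$.

\section{Conclusion}

For policies of bounded sectional variation, agnostic $\widetilde O(\sqrt T)$ regret can be attained in near-linear time, with any fixed number of decision stages. Under rETH, this is impossible for algorithms that optimize over the class or play inside it.

Our constants and logarithmic factors are large, and we have not tested LBA empirically. The bounds of Theorem~\ref{thm:hal} grow at least exponentially with $dH$. The analysis also relies on replaying past rounds. We do not know whether the same regret and running time can be achieved when the rewards are adversarial.

\appendix

\section{Properties of the objective}

\begin{proof}[Proof of Lemma~\ref{lem:u}]
Each summand in \eqref{eq:u} is the positive part of a convex function of $\theta$, so $u_\theta(o)$ is concave. Clearly $u_0=0$. Formula \eqref{eq:u} contains $H(K+1)$ nonconstant occurrences of $f_\theta$ and is $1$-Lipschitz in each. This gives the first claim.

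If $f_\theta$ is replaced by $q^\pi$ in \eqref{eq:u}, all summands vanish and the result is $q^\pi(o)$. Each value $f_\theta(s_h,a)$ occurs at most twice in the formula. This gives the third claim.

For the second claim, write $f_h=f_\theta(s_h,a_h)$, $q_h=q^{\pi_\theta}(s_h,a_h)$, $p_h=\pi_\theta(a_h|s_h)$ and $Z_h=\sum_af_\theta(s_h,a)^+$, with $f_0=q_0=1$. We have $p_hZ_h=f_h^+$ and $q_h=p_hq_{h-1}$. Therefore
\[
(f_h-q_h)^+\le p_h(Z_h-q_{h-1})^+\le(Z_h-f_{h-1})^++(f_{h-1}-q_{h-1})^+.
\]
By induction, $f_H-q_H\le\sum_h(Z_h-f_{h-1})^+$, that is, $u_\theta(o)\le q_H$.
\end{proof}

The function $\psi(y,\cdot)$ is concave and vanishes at $0$. Its derivative lies in $[1,3]$ and is $(1/\mu)$-Lipschitz. Hence
\begin{equation}\label{eq:Fbound}
F(0)=0,\qquad F(\theta)\le3\nu(q^{\pi_\theta})=3.
\end{equation}
If $0\le c\le\bar c$ and $g\ge\mu$, then $c\sigma/g\le1$. So, for every $z_0$,
\begin{equation}\label{eq:mono}
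z\mapsto\psi(y,z)-c\sigma|z-z_0|/g\quad\text{is concave, nondecreasing and $4$-Lipschitz.}
\end{equation}
With Lemma~\ref{lem:u}, this shows that $\delta\mapsto\chi_{j,\delta}(o)$ is concave, depends on at most $\Lambda$ coordinates, and satisfies
\begin{equation}\label{eq:chiprop}
|\chi_{j,\delta}-\chi_{j,\delta'}|\le4\Lambda\|\delta-\delta'\|_\infty,\qquad|\chi_{j,\delta}|\le4|u_{\theta_{j-1}+\delta}-u_{\theta_{j-1}}|.
\end{equation}
We will use freely that $\ell\ge6$, and that $T$, $D$, $\Lambda$, $\kappa$, $1/\mu$ and $J+1$ are at most $Q$.

\section{A maximal inequality}

Let $O_1,\dots,O_n$ be i.i.d.\ with density $g\ge\mu$, and let $\widehat\nu(v)\doteq n^{-1}\sum_iv(O_i)/g(O_i)$.

\begin{lemma}\label{lem:single}
Let $|v|\le b$, $0<\beta\le\mu$ and $x>0$. For each choice of sign, with probability at least $1-e^{-x}$,
\[
\pm(\widehat\nu-\nu)(v)\le\beta\,\nu(|v|/g)+\frac{bx}{\beta n}.
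\]
\end{lemma}

\begin{proof}
The variables $X_i=\pm\beta v(O_i)/(bg(O_i))$ lie in $[-1,1]$, so $Ee^{X_i}\le\exp(EX_i+EX_i^2)$. By Markov's inequality, $\sum_i(X_i-EX_i)\le nEX_1^2+x$ with probability at least $1-e^{-x}$. Finally, $EX_1^2\le\beta^2\nu(|v|/g)/b$.
\end{proof}

\begin{theorem}[Maximal inequality for IS-weighted processes]\label{thm:max}
Let $(\chi_\delta)_{\delta\in\Bx}$ be measurable functions with $\chi_0=0$ and $|\chi_\delta-\chi_{\delta'}|\le4\Lambda\|\delta-\delta'\|_\infty$. With probability at least $1-Q^{-3}$, for all $\delta\in\Bx$,
\[
|(\widehat\nu-\nu)(\chi_\delta)|\le\frac\sigma4\,\nu(|\chi_\delta|/g)+\lambda_n\|\delta\|_1+\tau .
\]
\end{theorem}

\begin{proof}
\textbf{A monotone chain.} For $k=0,\dots,14\ell$, let $\varepsilon_k=2^{1-k}Q$. Let $\delta^k$ be $\delta$ with each coordinate rounded toward zero to a multiple of $\varepsilon_k$. Then $\delta^0=0$, $\|\delta-\delta^k\|_\infty\le\varepsilon_k$, and $\|\delta^k-\delta^{k-1}\|_\infty\le\varepsilon_k=\varepsilon_{k-1}-\varepsilon_k$. So, for each $o$, the intervals
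\[
[\chi_{\delta^k}(o)-4\Lambda\varepsilon_k,\ \chi_{\delta^k}(o)+4\Lambda\varepsilon_k]
\]
are nested and contain $\chi_\delta(o)$. Let $\chi^k(o)$ be the point of the $k$-th interval that is closest to zero. These points move monotonically from $\chi^0(o)=0$ toward $\chi_\delta(o)$. At step $k$, each endpoint moves by at most $8\Lambda\varepsilon_k$. Hence the links $v_k=\chi^k-\chi^{k-1}$ satisfy
\[
\sum_k|v_k|\le|\chi_\delta|,\qquad|v_k|\le8\Lambda\varepsilon_k .
\]

\textbf{Control of the links.} Since $\delta^{k-1}$ is a rounding of $\delta^k$, the link $v_k$ is determined by $k$ and the integer vector $z=\delta^k/\varepsilon_k$. It vanishes if $z=0$. Apply Lemma~\ref{lem:single} to every possible link with $z\ne0$, with both signs, $\beta=\sigma/4$ and $x=5\ell\|z\|_1$. At most $(2D)^i$ integer vectors have $\|z\|_1=i$. The total failure probability is therefore at most
\[
28\ell\sum_{i\ge1}(2De^{-5\ell})^i\le112\,\ell DQ^{-7}\le Q^{-3}.
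\]
Outside this event, using $\varepsilon_k\|z\|_1\le\|\delta\|_1$, we have for all $\delta$ and $k$ that
\[
|(\widehat\nu-\nu)(v_k)|\le\frac\sigma4\nu(|v_k|/g)+\frac{160\Lambda\ell\|\delta\|_1}{\sigma n}.
\]
Summing over the $14\ell$ links gives the first two terms of the bound.

\textbf{Control of the remainder.} We have $|\chi_\delta-\chi^{14\ell}|\le16\Lambda Q^{-13}$. Both $\widehat\nu$ and $\nu$ have mass at most $1/\mu$. So the remainder contributes at most $32Q^{-11}\le\tau$.
\end{proof}

\section{Regret analysis of LBA}\label{app:regret}

\begin{proposition}[Progress in one epoch]\label{prop:epoch}
Consider a completed epoch with design $g$ and fold size $n$, and let $g'$ be the design that it produces. Conditionally on the earlier epochs, with probability at least $1-3JQ^{-3}$, for all policies $\pi$ and all $\theta\in\Bx$,
\[
3(\V(\pi)-\V(g'))+\frac\mu2I(g',\pi)\le\frac\mu4I(g,\pi)+10\,\Err(\pi,\theta)+4\ell\kappa\mu+3\bar c\,(\lambda_n\|\theta\|_1+\gamma_n\|\theta\|_2).
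\]
\end{proposition}

\begin{proof}
Define the metric
\[
\rho(\theta,\theta')\doteq\sigma\,\nu(|u_\theta-u_{\theta'}|/g)+\lambda_n\|\theta-\theta'\|_1+\gamma_n\|\theta-\theta'\|_2,
\]
and let $\rho_j\doteq\rho(\theta_j,\theta_{j-1})$.

\textbf{Step 1: one search step.} Fold $j$ is independent of $\theta_{j-1}$. Each of the following three statements fails with probability at most $Q^{-3}$, and we assume that they hold for all $j$.
\begin{itemize}
\item The conclusion of Theorem~\ref{thm:max} holds for $(\chi_{j,\delta})$ and $\widehat\nu_j$.
\item We have $\widehat\nu_j(1)\le2\kappa+1\le3\kappa$. This is Lemma~\ref{lem:single} with $v=1$, $\beta=\mu$ and $x=3\ell\le\mu n$.
\item The procedure of Theorem~\ref{thm:search} succeeds whenever $\widehat\nu_j(1)\le3\kappa$.
\end{itemize}
Let $\theta=\theta_{j-1}+\delta$ with $\delta\in\Bx$. Replacing $\widehat\nu_j$ by $\nu$ in $\widehat G_j(\delta)$ gives $F(\theta)-F(\theta_{j-1})-c_j\rho(\theta,\theta_{j-1})$. By \eqref{eq:chiprop} and Theorem~\ref{thm:max}, this changes its value by at most $\rho(\theta,\theta_{j-1})-\gamma_n\|\delta\|_2+\tau$. Making this replacement on both sides of the guarantee of Theorem~\ref{thm:search}, we get
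\begin{equation}\label{eq:star}
F(\theta)-(c_j+1)\rho(\theta,\theta_{j-1})\le F(\theta_j)-(c_j-1)\rho_j+3\tau .
\end{equation}
The choice $\theta=\theta_{j-1}$ gives
\begin{equation}\label{eq:up}
F(\theta_j)-F(\theta_{j-1})\ge(c_j-1)\rho_j-3\tau .
\end{equation}
In particular, $F(\theta_{j-1})\ge-3J\tau\ge-1$ for all $j$. If $\theta-\theta_{j-1}\notin\Bx$, then by \eqref{eq:Fbound} the left side of \eqref{eq:star} is at most $3-\gamma_nQ\le3-\sqrt Q\le F(\theta_{j-1})$. So \eqref{eq:star} holds for all $\theta\in\R^D$. The triangle inequality then gives
\begin{equation}\label{eq:down}
F(\theta)-F(\theta_j)\le(c_j+1)\rho(\theta,\theta_j)+2\rho_j+3\tau\qquad\text{for all }\theta\in\R^D.
\end{equation}

\textbf{Step 2: the moves shrink.} Combine \eqref{eq:down} at $\theta=\theta_{j+1}$ with \eqref{eq:up} at index $j+1$. Since $c_{j+1}-c_j=6$, we get $4\rho_{j+1}\le2\rho_j+6\tau$. Also, $\rho_1\le1/2$ by \eqref{eq:Fbound} and \eqref{eq:up}. Hence $\rho_J\le2^{-J}+3\tau=4\tau$. Write $\bar\theta=\theta_J$ and $\bar u=u_{\bar\theta}$. As $c_J+1=\bar c$, inequality \eqref{eq:down} gives
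\begin{equation}\label{eq:ekeland}
F(\theta')-F(\bar\theta)\le\bar c\,\rho(\theta',\bar\theta)+11\tau\qquad\text{for all }\theta'\in\R^D.
\end{equation}
Next, add \eqref{eq:star} for $j=1$ to \eqref{eq:up} for $j=2,\dots,J$. We have $c_j-1\ge\bar c/2$, $c_1+1\le\bar c$ and $\sum_j\rho_j\ge\rho(\bar\theta,0)$. Therefore, for all $\theta$,
\begin{equation}\label{eq:size}
\bar c\,\rho(\bar\theta,0)\le2(F(\bar\theta)-F(\theta))+2\bar c\,\rho(\theta,0)+6J\tau .
\end{equation}

\textbf{Step 3: the first-order condition.} Fix $\theta\in\Bx$ and write $u=u_\theta$. Apply \eqref{eq:ekeland} to $\theta'=\bar\theta+\eta(\theta-\bar\theta)$, with $\eta=Q^{-9}$. By concavity, $u_{\theta'}\ge\bar u+\eta(u-\bar u)$. By \eqref{eq:mono}, the inequality remains true if we replace $u_{\theta'}$ by this lower bound in both $F(\theta')$ and $\rho(\theta',\bar\theta)$. This yields
\[
\nu\big(\psi(y,\bar u+\eta(u-\bar u))-\psi(y,\bar u)\big)\le\eta\,\bar c\,\rho(\theta,\bar\theta)+11\tau .
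\]
Divide by $\eta$ and expand $\psi$ to first order. Since $|u-\bar u|\le\Lambda(J+1)Q\le Q^3$, the second-order term is at most $\eta\kappa Q^6/(2\mu)\le1/Q$. Also $\tau/\eta=1/Q\le\mu$. Thus
\begin{equation}\label{eq:foc}
\nu\big((1+y+B'(\bar u))(u-\bar u)\big)\le\bar c\,\rho(\theta,0)+\bar c\,\rho(\bar\theta,0)+12\mu .
\end{equation}

\textbf{Step 4: end of the proof.} Substitute \eqref{eq:size} into \eqref{eq:foc} and use $6J\tau\le\mu$. We obtain
\begin{equation}\label{eq:comb}
3\,\nu((1+y)(u-\bar u))+\nu(B'(\bar u)u)\le3\bar c\,\rho(\theta,0)+\nu\big(B'(\bar u)\bar u+2B(\bar u)-2B(u)\big)+13\mu .
\end{equation}
Fix $\pi$ and write $\Err=\Err(\pi,\theta)$. We bound the terms one at a time.
\begin{itemize}
\item We have $\bar u\le q^{\pi_{\bar\theta}}$ and $\V(\pi_{\bar\theta})\le\V(g')+\kappa\mu$, and path probabilities integrate to one. So $\nu((1+y)(u-\bar u))\ge\V(\pi)-\V(g')-2\Err-\kappa\mu$.
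\item By \eqref{eq:floor}, $\mu/(2g')\le B'(\bar u)\le1$. So $\nu(B'(\bar u)u)\ge\frac\mu2I(g',\pi)-\Err$.
\item We have $u_0=0$, $3\bar c\sigma=\mu/4$ and $g\ge\mu$. So $3\bar c\,\rho(\theta,0)\le\frac\mu4I(g,\pi)+\frac14\Err+3\bar c(\lambda_n\|\theta\|_1+\gamma_n\|\theta\|_2)$.
\item Pointwise, $B'(\bar u)\bar u\le\mu$, $B(\bar u)\le B(1)\le\mu\ell$ and $B(u)\ge-|u-q^\pi|$. So the last integral in \eqref{eq:comb} is at most $(1+2\ell)\kappa\mu+2\Err$.
\end{itemize}
The claim follows, because $(4+2\ell)\kappa+13\le4\ell\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Let $g_m$, $n_m$ and $t_m$ be the design, the fold size and the number of rounds of epoch $m$. There are at most $T$ folds in all. So Proposition~\ref{prop:epoch} holds for every completed epoch with probability at least $1-3Q^{-2}$. By the Azuma--Hoeffding inequality, with probability at least $1-Q^{-2}$,
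\[
\sum_mt_m\V(g_m)-\sum_tY_t\le\sqrt{\ell T}\le\mu T+\ell/\mu .
\]
Both events hold with probability at least $1-\epsilon$, and neither depends on $(\pi,\theta)$.

If $\theta\notin\Bx$, then $\|\theta\|_1\ge T$ and the bound is trivial. Otherwise, multiply the inequality of Proposition~\ref{prop:epoch} for epoch $m$ by $t_{m+1}$, and sum over all epochs but the last. Since $t_{m+1}\le2t_m$, the term $t_{m+1}\frac\mu4I(g_m,\pi)$ on the right is at most the term $t_m\frac\mu2I(g_m,\pi)$, which appears on the left when $m\ge2$. For $m=1$, we have $I(g_1,\pi)=\kappa$, and the term is at most $t_1$. Adding the regret of the first epoch, we get
\[
\sum_mt_m(\V(\pi)-\V(g_m))\le2t_1+T\big(4\Err(\pi,\theta)+2\ell\kappa\mu\big)+\bar c\sum_mt_{m+1}\big(\lambda_{n_m}\|\theta\|_1+\gamma_{n_m}\|\theta\|_2\big).
\]
Here $t_1=O(\ell^2/\mu)$. The last sum has at most $\ell$ terms, and for each of them $t_{m+1}\le2Jn_m\le2T$. Since the $n_m$ double,
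\[
\bar c\sum_mt_{m+1}\lambda_{n_m}=O(\ell^6\Lambda/\mu),\qquad\bar c\sum_mt_{m+1}\gamma_{n_m}=O(\ell^{3/2}\sqrt T).
\]
Finally, $\ell^{3/2}\sqrt T\|\theta\|_2\le\ell\mu T+\ell^2\|\theta\|_2^2/\mu$. This proves the regret bound.

We store vectors by their nonzero entries, in balanced search trees, so that each access costs $O(\ell)$. Playing a round requires $HK$ evaluations of $\phi$, which we keep, and $O(\Lambda\ell)$ operations. Each round belongs to one fold, so Theorem~\ref{thm:search} gives the total time.
\end{proof}

\section{Results on the policy search step}\label{app:search}

\begin{proof}[Proof of Theorem~\ref{thm:search}]
We drop the indices $j$ and $n$, and put $\Phi(\delta)\doteq\widehat\nu(\chi_\delta)$. Note that $60\ell\le c\le120\ell$.

\textbf{Stochastic supergradients.} Draw a trajectory $O$ from the fold with probability proportional to $1/g(O)$. Let $\xi$ be $\widehat\nu(1)$ times a supergradient of $\delta\mapsto\chi_\delta(O)$, computed by the chain rule from \eqref{eq:u} and \eqref{eq:mono}. Then $E\xi$ is a supergradient of $\Phi$, and $\xi$ has at most $\Lambda$ nonzero entries. If $\widehat\nu(1)\le3\kappa$, then \eqref{eq:chiprop} gives $\|\xi\|_2\le\|\xi\|_1\le\Gamma\doteq12\kappa\Lambda$.

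\textbf{Separable penalties.} For $r>0$, let
\[
\Omega_r(\delta)\doteq c\lambda\|\delta\|_1+\frac{c\gamma}{2r}\|\delta\|_2^2+\frac{c\gamma r}2 .
\]
Then
\begin{equation}\label{eq:sep}
\Phi(\delta)-\Omega_r(\delta)=\widehat G(\delta)-\frac{c\gamma}{2r}(r-\|\delta\|_2)^2 .
\end{equation}

\textbf{One run at radius $r$.} Let $N=2\Gamma^2n$ and $\delta_1=0$. At step $i$, draw $\xi_i$ at $\delta_i$, let $\bar\xi_i$ be the mean of $\xi_1,\dots,\xi_i$, and set
\[
\delta_{i+1}=\mathop{\arg\max}_{\delta\in\Bx}\{\langle\bar\xi_i,\delta\rangle-\Omega_r(\delta)\}.
\]
The run returns $\delta_S$, where $S$ is drawn uniformly from $[N]$ in advance.

Each coordinate of $\delta_{i+1}$ is obtained from that of $\bar\xi_i$ by soft-thresholding at $c\lambda$, multiplying by $r/(c\gamma)$, and clipping to $[-Q,Q]$. Hence, with $\bar\xi_0=0$,
\[
\|\delta_{i+1}-\delta_i\|_2\le\frac r{c\gamma}\|\bar\xi_i-\bar\xi_{i-1}\|_2\le\frac{2\Gamma r}{c\gamma i}.
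\]
Let $l_i(\delta)=\langle\xi_i,\delta\rangle-\Omega_r(\delta)$. Since $\delta_{i+1}$ maximizes $l_1+\dots+l_i$, induction gives $\sum_{i\le N}l_i(\delta)\le\sum_{i\le N}l_i(\delta_{i+1})$ for all $\delta\in\Bx$. As $\delta_1$ minimizes $\Omega_r$, it follows that
\[
\sum_{i\le N}(l_i(\delta)-l_i(\delta_i))\le\sum_{i\le N}\langle\xi_i,\delta_{i+1}-\delta_i\rangle\le\frac{2\Gamma^2r(1+\log N)}{c\gamma}.
\]
Take for $\delta$ the maximizer of $\Phi-\Omega_r$ over $\Bx$, take expectations, and use the concavity of $\Phi$. Since $N\le Q^7$, we have $1+\log N\le6\ell$. So the expected suboptimality of $\delta_S$ for $\Phi-\Omega_r$ is at most $r/(10\gamma n)=\gamma r/10$. By Markov's inequality, the suboptimality is at most $\gamma r/4$ with probability at least $1/2$. We then call the run \textit{good}.

\textbf{The procedure.} Consider the radii $r_k=(\tau/c)(1+1/c)^k$, $k\ge0$, up to the first one that exceeds $Q^2$. There are $O(\ell^2)$ of them. Perform $O(\ell)$ independent runs at each radius, so that every radius has a good run with probability at least $1-Q^{-3}$. Return the output $\widehat\delta$ with the largest value of $\widehat G$.

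Let $\delta\in\Bx$, so that $\|\delta\|_2\le Q^2$. Let $r$ be the smallest radius with $r\ge\|\delta\|_2$. Applying \eqref{eq:sep} to $\delta$ and to the output of a good run at $r$, we get
\[
\widehat G(\delta)-\widehat G(\widehat\delta)\le\frac{c\gamma}2(r-\|\delta\|_2)+\frac{\gamma r}4 .
\]
If $r=r_0$, the right side is at most $\tau$. Otherwise $r\le(1+1/c)\|\delta\|_2$, and it is at most $\gamma\|\delta\|_2$.

\textbf{Cost.} A run stores only $\xi_1+\dots+\xi_i$. A step reconstructs the at most $\Lambda$ coordinates of $\delta_i$ that it needs, and updates as many. Trajectories are drawn by binary search in the cumulative weights. So a step costs $O(\Lambda\ell)$. An output has at most $n\Lambda$ nonzero entries, and evaluating $\widehat G$ on it costs $O(n\Lambda\ell)$. There are $O(\ell^3)$ runs of $O(\kappa^2\Lambda^2n)$ steps, which gives the stated cost.
\end{proof}

\section{Proof of the lower bound}\label{app:hard}

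\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We use the result of \citet{chen} that deciding whether a graph on $n$ vertices has a $k$-clique in time $C'(k)n^{o(k)}$, with $C'$ computable, would solve 3-SAT in subexponential time. Their reduction also applies to bounded-error algorithms.

\textbf{The point set.} Take a graph on $[n]$, with $n,k\ge2$, and let $d=2k$. We view a point of $[0,1]^d$ as $k$ blocks of two coordinates, each equal to $(1,1)$ unless specified. Let $x(v)=(v/n,(n+1-v)/n)$. We create the following weighted points.
\begin{itemize}
\item For $i\in[k]$ and $v\in[n]$: block $i$ is $x(v)$, and the weight is $+1$.
\item For $i\in[k]$ and $v\in[n-1]$: block $i$ is the coordinatewise minimum of $x(v)$ and $x(v+1)$, and the weight is $-1$.
\item For $i<j$ and each ordered pair $(v,v')$ of equal or nonadjacent vertices: blocks $i$ and $j$ are $x(v)$ and $x(v')$, and the weight is $-1$.
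\end{itemize}
Let $N\le2k^2n^2$ be the number of these points. For $z\in[0,1]^d$ with blocks $z_1,\dots,z_k$, let $\omega(z)$ be their total weight in the orthant $\{w\ge z\}$.

The set $U_i=\{v:x(v)\ge z_i\}$ is an interval. So the first two families contribute $\Ind\{U_i\ne\emptyset\}$ to $\omega(z)$ for each $i$. The third contributes $-1$ for each equal or nonadjacent pair in $U_i\times U_j$. If there is no $k$-clique, it follows that $\omega\le k-1$. If $v_1,\dots,v_k$ is a clique, then $\omega$ attains its maximum $k$ at $z=(x(v_1),\dots,x(v_k))\ne0$.

Now add the point $(1,\dots,1)$ with weight $N$. Add also the origin, with the weight that makes the total zero. For $z\ne0$, the orthant now has weight $N+\omega(z)\ge0$. Let $Z\le4N$ be the sum of the absolute weights.

\textbf{The bandit problem.} Draw each point with probability equal to its absolute weight divided by $Z$. Action $1$ earns reward $1$ on positive points and $0$ on negative points. Action $2$ earns the opposite.

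For $\pi\in\F_1$, write $\pi(1|w)=\pi(1|0)+\zeta([0,w])$, where $\zeta$ has no mass at the origin. Adding the constraints $\|\pi(1|\cdot)\|_v\le1$ and $\|\pi(2|\cdot)\|_v\le1$ shows that $\zeta$ has total variation at most $1/2$. Conversely, $\pi(1|w)=\frac12+\frac12\Ind\{w\ge z\}$ defines a policy in $\F_1$. Since the weights sum to zero,
\[
\V(\pi)=\frac12+\frac1Z\int(N+\omega(z))\,d\zeta(z),\qquad\V^*\doteq\max_{\pi\in\F_1}\V(\pi)=\frac12+\frac{N+\max_{z\ne0}\omega(z)}{2Z}.
\]
Thus $\V^*$ equals $v^*\doteq\frac12+\frac{N+k}{2Z}$ if there is a clique, and is at most $v^*-\frac1{2Z}$ otherwise. One cost-sensitive classification problem on $N+2$ points determines $\V^*$. This proves the second claim.

For the first claim, run the proper algorithm for $T=\lceil\max\{(8ZC(d))^{1/a},16Z^2\}\rceil$ rounds. If there is a clique, the average reward is at least $v^*-\frac1{8Z}$ with probability at least $2/3$. If there is none, properness implies that each reward has conditional mean at most $v^*-\frac1{2Z}$. By the Azuma--Hoeffding inequality, the average is then at most $v^*-\frac1{4Z}$ with probability at least $1-e^{-2}$. So the average reward decides the clique problem with bounded error. Since $T\le C''(k)n^{O(1)}$, where the exponent depends only on $a$, this takes time $C'(k)n^{o(k)}$.
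\end{proof}

\section{Proofs of the results on the examples}\label{app:examples}

\begin{proof}[Proof of Theorem~\ref{thm:hal}]
In this proof, constants depend on $K,d,H$. Put $\bar M=M^H$, $\bar\ell=\log(T/\epsilon)$, $\mu=\bar\ell^{\,dH+2}\sqrt{\bar M/T}$ and $n_0=\lceil\sqrt{\bar MT}\rceil$. If $\mu>1/(2\kappa)$, then $T\le2\kappa\mu T$ and uniform play satisfies the bound. We assume that this is not the case.

\textbf{Step 1: path probabilities have bounded variation.} We have $\Ind\{z\le x\}\Ind\{z'\le x\}=\Ind\{z\vee z'\le x\}$. So the representation by measures gives $\|ff'\|_v\le\|f\|_v\|f'\|_v$. Adding unused variables does not change the norm. Fix $\pi\in\F_M$. For each action sequence $\mathbf a=(a_1,\dots,a_h)$, it follows that
\[
q^\pi(s_h,a_h)=\zeta_{\mathbf a}([0,x]),\qquad x=(w_1,\dots,w_h),
\]
where $\zeta_{\mathbf a}$ has total variation at most $\bar M$. There are at most $2\kappa$ sequences of length at most $H$.

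\textbf{Step 2: the grid.} Play uniformly for $n_0$ rounds. For each of the $dH$ coordinates, take as grid points $0$ and the observed values. A \textit{gap} is a maximal subinterval of $[0,1]$ without grid points. By the quantile transform, its $\Pref$-probability is at most the largest spacing of $n_0$ independent uniform variables. That spacing exceeds $\beta$ with probability at most $(n_0+1)e^{-\beta n_0}$. So, with probability at least $1-\epsilon/2$, every gap has probability at most
\[
\beta\doteq\log(2dH(n_0+1)/\epsilon)/n_0 .
\]
Let $\lfloor x\rfloor$ denote $x$ rounded down to the grid. If $z\le x$ and $z\not\le\lfloor x\rfloor$, then $x_l$ lies in the same gap as $z_l$ for some $l$. By Fubini's theorem, for $X=(W_1,\dots,W_h)$,
\begin{equation}\label{eq:round}
E_{\Pref}\big|\zeta_{\mathbf a}([0,X])-\zeta_{\mathbf a}([0,\lfloor X\rfloor])\big|\le dH\beta\bar M .
\end{equation}

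\textbf{Step 3: the dictionary.} We use the prefix decomposition of \citet{fenwick}. Let $0=x_1<x_2<\cdots$ be the grid points of one coordinate, and put $x_0=-1$ and $b=\lceil\log_2(n_0+2)\rceil$. For $i\ge1$, let $i^-$ be $i$ with its lowest nonzero binary digit set to zero. We call $(x_{i^-},x_i]\cap[0,1]$ a dyadic interval.

The indices $i,i^-,(i^-)^-,\dots$ give a partition of $[0,x_i]$ into at most $b$ dyadic intervals. Intervals whose indices have the same lowest nonzero digit are disjoint, so each point lies in at most $b$ intervals. Taking products, $[0,\lfloor x\rfloor]$ is partitioned into at most $L\doteq b^{dH}$ dyadic boxes, and each point of $[0,1]^{dh}$ lies in at most $L$ dyadic boxes.

The dictionary has one coordinate for each pair $(\mathbf a,R)$, where $\mathbf a$ has length $h\le H$ and $R$ is a dyadic box of $[0,1]^{dh}$. The entry of $\phi(s_h,a_h)$ at $(\mathbf a,R)$ is $1$ if $\mathbf a=(a_1,\dots,a_h)$ and $R$ belongs to the partition of $[0,\lfloor x\rfloor]$. It is $0$ otherwise. This dictionary is $L$-sparse, has size $D\le2\kappa(n_0+1)^{dH}$, and can be evaluated in time $O(L)$. We run LBA with it for the remaining rounds, at confidence level $\epsilon/2$.

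\textbf{Step 4: the bound.} Let $\theta_{\mathbf a,R}=\zeta_{\mathbf a}(R)$, so that $f_\theta(s_h,a_h)=\zeta_{\mathbf a}([0,\lfloor x\rfloor])$. Lemma~\ref{lem:u} and \eqref{eq:round} give $\Err(\pi,\theta)\le4\kappa^2dH\beta\bar M$. Since each point lies in at most $L$ boxes, $\|\theta\|_1\le2\kappa L\bar M$. By inclusion-exclusion, $\zeta_{\mathbf a}(R)$ is a signed sum of at most $2^{dH}$ values of $q^\pi$. Hence $\|\theta\|_2^2\le2^{dH}\|\theta\|_1$.

We have $\ell=O(\bar\ell)$ and $\Lambda=O(\bar\ell^{\,dH})$. By Theorem~\ref{thm:regret}, simultaneously for all $\pi\in\F_M$,
\[
\Reg_T(\pi)\le n_0+O\Big(\frac{T\bar M\bar\ell}{n_0}+\bar\ell\mu T+\frac{\bar M\bar\ell^{\,2dH+6}}\mu\Big)=O\big(\sqrt{\bar MT}\,\bar\ell^{\,dH+4}\big).
\]
The running time is $O(\Lambda^3\ell^4T)=O(T\bar\ell^{\,3dH+4})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:add}]
Use the grid above with $n_0=\lceil\sqrt T\rceil$, and concatenate the $d$ univariate dictionaries, so that $L=db$. Expand each $f_{a,l}$ as in Step 4. This gives $\|\theta\|_1\le KdbM$, $\|\theta\|_\infty\le M$ and $\Err(\pi,\theta)\le2K^2d\beta M$. Apply Theorem~\ref{thm:regret} with $\mu=1/(2K\sqrt T)$.
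\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:holder}]
H\"older functions form an algebra. So, for each action sequence, $q^\pi$ is a function of at most $dH$ variables with $\alpha$-H\"older norm $O(1)$. Let $\eta=T^{-1/(1+p\vee1)}$, and let $k_0$ be the smallest integer with $2^{-k_0\alpha}\le\eta$.

For $0\le k\le k_0$, partition the domain into cubes of side $2^{-k}$. For each action sequence and each cube, with lower corner $z$, the dictionary contains the monomials of degree less than $\alpha$ in $2^k(x-z)$, restricted to that cube. Then $L=O(\log T)$ and $D=T^{O(1)}$.

Let $P_k$ be the piecewise Taylor polynomial of $q^\pi$ at level $k$, and let $P_{-1}=0$. We have $\|q^\pi-P_k\|_\infty=O(2^{-k\alpha})$. On each cube of level $k$, $P_k-P_{k-1}$ is therefore a polynomial of size $O(2^{-k\alpha})$. By equivalence of norms in finite dimension, its coefficients are also $O(2^{-k\alpha})$. Let $\theta$ collect these coefficients, so that $f_\theta=P_{k_0}$. Then $\Err(\pi,\theta)=O(\eta)$, $\|\theta\|_\infty=O(1)$, and
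\[
\|\theta\|_1=O\Big(\sum_{k\le k_0}2^{k(dH-\alpha)}\Big)=\widetilde O(1+\eta^{1-p}).
\]
Theorem~\ref{thm:regret} with $\mu=\eta/(2\kappa)$ gives running time $\widetilde O(T)$ and regret $\widetilde O(T\eta+\eta^{-1}+\eta^{-p})=\widetilde O\big(T^{\frac12\vee\frac p{p+1}}\big)$.
\end{proof}

\end{document}
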